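# Lower Bounds for the Average Complexity of Newton Continuation along Linear Homotopies

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION AND MAIN RESULTS

We study the number of steps that a continuation method needs to reach a zero of a square homogeneous polynomial system

$$f=(f_1,\dots,f_n)\colon \mathbb C^{n+1}\to\mathbb C^n,\qquad \deg f_i=d_i\ge 2 .$$

We put $D=\max d_i$, $\Lambda=D/\min d_i$ and $\mathscr D=d_1\cdots d_n$. Zeros are taken in $\mathbb P^n$, with the Riemannian distance $d_R(x,y)=\arccos(|\langle x,y\rangle|/\|x\|\|y\|)$. A system is *regular* when it has exactly $\mathscr D$ zeros, all simple.

Following Dedieu and Smale [7], an *NCM sequence* (Newton continuation method sequence) of *complexity* $k$ consists of pairs $(h_i,x_i)$, $0\le i\le k$, with $h_i(x_i)=0$ and

$$\alpha(h_{i+1},x_i)\le\alpha_0\quad\text{with associated zero }x_{i+1},\qquad 0\le i<k .$$

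This is Smale's test, recalled below, for the quadratic convergence of projective Newton's method from $x_i$ to $x_{i+1}$. The main theorem of [7] says that every NCM sequence satisfies, with a universal $c>0$,

$$k\ge c\max\Big(1,\frac{D-1}2\Big)\,d_R(x_0,x_k).\tag{1}$$

Special families attain (1). But its right-hand side is $O(D)$, whatever the number of variables.

Later work has mostly concerned upper bounds. Shub [14] bounds the number of steps by the condition length of the path, and Beltrán and Shub [3] construct short paths between known solutions. The average cost of linear homotopies is estimated by Beltrán and Pardo [2], by Bürgisser and Cucker [6], and by Armentano et al. [1]. The last paper obtains $O(nD^{3/2}N^{1/2})$ steps, where $N$ is the number of coefficients. Hauenstein and Liddell [10] give bounds in terms of $\gamma$ for Newton homotopies. Lairez [12] obtains $O(n^4D^2)$ steps along rigid paths, and suggests using $\gamma$ in the traditional setting too. Leykin [13] searches experimentally for the best start system. We know of no lower bound for NCM sequences that grows with $n$.

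We give such a bound for linear homotopies with a random target. For equal degrees it has the exact order in both $n$ and $D$.

A form of degree $l$ is *Gaussian* if it equals $\sum_a\binom la^{1/2}c_az^a$, where the $c_a$ are independent centered complex normal variables with $\mathbb E|c_a|^2=1$. A system is Gaussian if its equations are independent Gaussian forms. The linear homotopy from a start system $g$ to a target $f$ is

$$F_t=g\cos t+f\sin t,\qquad 0\le t\le\pi/2 .$$

If $g$ is regular and $f$ is Gaussian, then almost surely every $F_t$ is regular, and each zero $\zeta_0$ of $g$ extends to a path of zeros $\zeta_t$.

An NCM sequence *follows* this path if $(h_i,x_i)=(F_{t_i},\zeta_{t_i})$ with $0=t_0<\dots<t_k=\pi/2$, and

$$\alpha(F_t,x_i)\le\alpha_0\quad\text{with associated zero }\zeta_t,\qquad t_i\le t\le t_{i+1}.\tag{2}$$

Thus the test holds throughout each step, which certifies that there is no jump to another path. Our first theorem adds two terms to (1), whatever the start system.

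**THEOREM 1.** *Let $g$ be any regular system, $f$ a Gaussian system, and $\zeta_0$ a uniformly chosen zero of $g$, independent of $f$. Assign measurably to almost every $(f,\zeta_0)$ an NCM sequence that follows the path. Then*

$$\mathbb E\,k\ge c\,\Big(D\;\mathbb E\,d_R(\zeta_0,\zeta_{\pi/2})+\sqrt{nD}+n^{3/2}\Big),$$

*where $c>0$ depends only on $\Lambda$. In particular, $c$ is universal when the degrees are equal.*

*Remark 1.* No bound on the condition of $g$ is assumed, and the steps may be chosen with full knowledge of the path. For bounded degrees, (1) gives at most a constant, while Theorem 1 gives $c\,n^{3/2}$.

**COROLLARY 1.** *For the total degree start system $g_i=z_i^{d_i}-z_0^{d_i}$, Theorem 1 holds for each fixed zero $\zeta_0$.*

Indeed, the diagonal unitary maps that preserve $g$ act transitively on its zeros, and they preserve $\alpha$ and the law of $f$.

For a random start system, as in [1, 2], condition (2) can be dropped and the bound holds with high probability.

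**THEOREM 2.** *Let all the degrees equal $D$. Let $f,g$ be independent Gaussian systems and $\zeta_0$ a uniformly chosen zero of $g$. For each $\varepsilon>0$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that the following holds with probability at least $1-\varepsilon$. Every NCM sequence $(F_{t_i},x_i)$ with $t_i\in[0,\pi/2]$, $t_0=0$, $t_k=\pi/2$ and $x_0=\zeta_0$ satisfies*

$$k\ge c_\varepsilon\big(\sqrt{nD}+n^{3/2}\big).$$

Here the $t_i$ need not increase, and the $x_i$ are not assumed to lie on the path. The next theorem gives the matching upper bound.

**THEOREM 3.** *In the setting of Theorem 2, there is a measurable choice of NCM sequences following the path for which $\mathbb E\,k\le C(\sqrt{nD}+n^{3/2})$, with $C$ universal.*

**COROLLARY 2.** *For equal degrees, consider the infimum of $\mathbb E\,k$ over all the start systems and sequences allowed in Theorem 1. It lies between two positive universal multiples of $\sqrt{nD}+n^{3/2}$.*

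This follows from Theorems 1 and 3 by Fubini's theorem. In this model, a random start system is therefore optimal up to a constant factor.

*Remark 2.* Unlike (1), our results concern only square systems, linear homotopies and random targets. They do not cover methods with a predictor step. We do not know whether (2) can be dropped for every $g$.

We now recall what we need from alpha-theory. For $\|x\|=1$ and $L=Dh(x)|_{x^\perp}$ invertible, set

$$\beta(h,x)=\|L^{-1}h(x)\|,\qquad \gamma(h,x)=\max\Big(1,\ \max_{j\ge2}\Big\|L^{-1}\frac{D^jh(x)}{j!}\Big\|^{1/(j-1)}\Big),$$

and $\alpha=\beta\gamma$. These numbers are infinite if $L$ is singular. They depend only on the projective classes of $h$ and $x$. The Newton operator is $x\mapsto x-L^{-1}h(x)$. As in [7], $\alpha_0=1/137$.

**THEOREM 4** ([7, Theorem 3 and Proposition 2]). *If $\alpha(h,x)\le\alpha_0$, the Newton iterates of $x$ converge to a zero $\zeta$ of $h$, called the associated zero. With a universal constant $c_0$,*

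$$d_R(x,\zeta)\le1.64\,\beta(h,x),\qquad d_R(x,\zeta)\,\gamma(h,\zeta)\le c_0 .$$

## 2. PROOF OF THEOREM 1

The proof rests on two propositions about the complex curve formed by the zeros of the pencil $f+sg$. The first finds a fixed fraction of its area on which $\gamma$ is large and the zeros do not move too fast. The second turns this area into a number of steps.

We begin with notation. Put $\Delta=\operatorname{Diag}(d_i)$ and $S=\sum1/d_i$, so that $n/D\le S\le\Lambda n/D$. At a unit vector $x$, expand a system $h$ as

$$h_i(x+z)=\sum_l\binom{d_i}l^{1/2}h_i^{[l]}(z),\qquad z\in x^\perp,$$

with $h_i^{[l]}$ homogeneous of degree $l$. Then $L=\Delta^{1/2}h^{[1]}$. If $h$ is Gaussian, the $h_i^{[l]}$ are independent Gaussian forms, by unitary invariance.

The norm of a homogeneous polynomial map is its maximum on the unit sphere. The Weyl norm of a form is $\|\cdot\|_W=(\sum|c_a|^2)^{1/2}$. A quadratic form $Q$ on $\mathbb C^n$ is diagonal in some orthonormal basis, so

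$$\|Q\|\ge\|Q\|_W/\sqrt n .\tag{3}$$

Finally, put $\Gamma(h,x)=\frac12\|L^{-1}D^2h(x)\|$, so that $\Gamma\le\gamma$. The following facts are essentially in [7].

**LEMMA 1.** *Let $\|x\|=1$ and let $L$ be invertible.*

(a) *We have $\Gamma\ge(D-1)/2$ and $\Gamma\ge\big\|(h^{[1]})^{-1}\big(\tfrac{\Delta-I}2\big)^{1/2}h^{[2]}\big\|$.*

(b) *On the ball $\|z\|\le1/(10\gamma)$ of $x^\perp$ we have $\|L^{-1}Dh(x+z)|_{x^\perp}-I\|\le1/4$. If $\alpha\le\alpha_0$, then $h(x+\cdot)$ has exactly one zero $z$ in this ball. It is simple, $\|z\|\le2\beta$, and $x+z$ is the associated zero.*

*Proof.* By Euler's identity, $L^{-1}D^2h(x)(x,\cdot)$ equals $L^{-1}(\Delta-I)L$ on $x^\perp$, so it has the eigenvalue $D-1$. Evaluating $D^2h(x)$ at $(z,z)$ gives the second bound in (a).

Taylor's formula bounds the norm in (b) by $0.9^{-2}-1<1/4$. Hence $h(x+\cdot)$ is injective on the ball. The associated zero has $\|z\|\le\tan(1.64\beta)\le2\beta$. ∎

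We use the Kac–Rice formula in the following form; see [4, Section 13.2] and [1, (2.10)–(2.11)]. Let $f$ be Gaussian, $h$ fixed, and $dx$ the uniform probability on $\mathbb P^n$. For $\Phi$ nonnegative or integrable,

$$\mathbb E\sum_{(f+h)(x)=0}\Phi(f,x)=\frac{\mathscr D}{n!}\int e^{-\|h(x)\|^2}\,\mathbb E\Big[\,|\det(f+h)^{[1]}|^2\,\Phi(f,x)\ \Big|\ f(x)=-h(x)\Big]dx .\tag{4}$$

Fix a regular $g$ and consider

$$\mathscr C=\{(s,x)\in\mathbb P^1\times\mathbb P^n: f(x)+sg(x)=0\},$$

where $s=\infty$ corresponds to $g$. For almost every $f$, the system $f$ is regular and, by Sard's theorem, these equations are transversal. We consider only such $f$. Then $\mathscr C$ is a smooth complete intersection of ample divisors, hence a connected compact Riemann surface.

By Bézout's theorem, the projections $s\colon\mathscr C\to\mathbb P^1$ and $\zeta\colon\mathscr C\to\mathbb P^n$ have degrees $\mathscr D$ and $\mathscr DS$. The area $dA$ induced by $\zeta$ therefore has total mass

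$$A=\pi\mathscr DS .$$

On $\mathscr C$, the signed maximal minors of $D(f+sg)(x)$ form a multiple of $x$. The multiplier has bidegree $(n,\sum(d_i-1)-1)$, and its divisor is the ramification divisor of $s$. The degree $R$ of this divisor is thus

$$R=n\mathscr D+\Big(\sum(d_i-1)-1\Big)\mathscr DS\le nD\,A .\tag{5}$$

On $\mathscr C$ we write $\Gamma=\Gamma(f+sg,\zeta)$ and $\lambda=\|d\zeta/d\log s\|$. With $s=e^{\tau+i\theta}$, we have $dA=\lambda^2d\tau\,d\theta$ on each sheet.

**PROPOSITION 1.** *There are $p,c_1,C_1>0$, depending only on $\Lambda$, such that with probability at least $p$ the set*

$$\big\{\Gamma\ge c_1(D+n\sqrt D),\ \ \lambda\le C_1\sqrt S\big\}\subset\mathscr C$$

*has area at least $pA$.*

We prove this with two lemmas. Define a probability $\Pi$ on pairs made of a system $f$ and a point of its curve by

$$\mathbb E_\Pi\Phi=A^{-1}\,\mathbb E\int_{\mathscr C}\Phi\,dA .$$

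At a point $(s,x)$ with $\|x\|=1$, put

$$M=f^{[1]}+sg^{[1]},\qquad v=\Delta^{-1/2}f(x)=-s\Delta^{-1/2}g(x),\qquad y=\|v\|^2 .$$

Differentiating the equation of $\mathscr C$ gives $d\zeta/d\tau=M^{-1}v$.

Choose an orthonormal basis of $\mathbb C^n$, depending only on $x$, whose first vector is parallel to $\Delta^{-1/2}g(x)$. Let $B$ consist of the last $n-1$ rows of $M$ in this basis, and let $\nu$ be a unit vector in $\ker B$. Let $\eta$ and $\xi$ be the first coordinates of $M\nu$ and $f^{[1]}\nu$. Then

$$|\det M|^2=|\eta|^2\det BB^*,\qquad M^{-1}v=v_1\nu/\eta,\qquad \lambda^2=y/|\eta|^2 .\tag{6}$$

With (4), this gives

$$\mathbb E_\Pi\Phi=\frac1{\pi S\,n!}\iint\|\Delta^{-1/2}g(x)\|^2e^{-|s|^2\|g(x)\|^2}\,\mathbb E\big[\Phi\det BB^*\,\big|\,f(x)=-sg(x)\big]\,dx\,d^2s .\tag{7}$$

The weight involves neither the first row of $M$ nor $f^{[2]}$. So, given $(s,x,B)$, the variable $\xi$ is standard normal and $\eta-\xi$ is constant, under $\Pi$ as well as under the Gaussian law.

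The first lemma shows that the law of $y$ does not depend on $g$.

**LEMMA 2.** *Let $y_\infty=\sum E_i/d_i$, where the $E_i$ are independent exponential variables of mean $1$. For $a,K>0$,*

$$\Pi(y<a)=S^{-1}\,\mathbb E\min(y_\infty,a),\qquad \Pi(\lambda>K\sqrt S)\le3/K .$$

*Proof.* Fix $\theta$ and consider the $\mathscr D$ paths over the ray $\arg s=\theta$. On each of them $y\to0$ as $\tau\to-\infty$. As $\tau\to+\infty$ the path tends to a zero of $g$, where $y$ has the law of $y_\infty$. By (6),

$$dy/d\tau=2\operatorname{Re}\langle f^{[1]}M^{-1}v,v\rangle=2y\operatorname{Re}(\xi/\eta).$$

Since $\mathbb E[\xi\bar\eta\mid B]=1$, we get

$$\mathbb E\big[\,|\det M|^2\,dy/d\tau\ \big|\ B\big]=2y\det BB^*=2\lambda^2|\det M|^2 .$$

Formula (4) now gives, for each $\tau$,

$$\mathbb E\sum\mathbf 1_{y<a}\,dy/d\tau=2\,\mathbb E\sum\mathbf 1_{y<a}\,\lambda^2,$$

where the sums run over the paths. The left-hand side is absolutely integrable on bounded intervals of $\tau$, because $|\det M|^2|dy/d\tau|\le2y|\xi\eta|\det BB^*$. Integrate over such an interval and let it increase to $\mathbb R$. Then integrate over $\theta$. The result is

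$$2\pi\mathscr D\,\mathbb E\min(y_\infty,a)=2A\,\Pi(y<a),$$

which is the first assertion.

As $\mathbb Ey_\infty=S$ and $\mathbb Ey_\infty^2\le2S^2$, we deduce $\Pi(y\ge KS)=S^{-1}\mathbb E(y_\infty-KS)_+\le2/K$. The conditional density of $\eta$ is at most $1/\pi$, so $\Pi(|\eta|^2\le1/K)\le1/K$. Now use (6). ∎

**LEMMA 3.** *If $n\ge128\Lambda$, then $\Pi(\|M^{-1}\|^2\ge cn)\ge c$, where $c>0$ depends only on $\Lambda$.*

*Proof.* Let $\mu_1\ge\dots\ge\mu_{n-1}$ be the eigenvalues of $(BB^*)^{-1}$ and let $T$ be their sum. Since $BB^*$ is a principal submatrix of $MM^*$, we have $\|M^{-1}\|^2\ge\mu_1$. Write $\sigma_l$ for the $l$th elementary symmetric function of the eigenvalues of a matrix.

Under the Gaussian law, $B$ is a standard Gaussian matrix plus $sB_0$, where $B_0$ depends only on $x$. We claim that

$$\mathbb E\,\sigma_{n-1-l}(BB^*)=\sum_{j=0}^{n-1}\binom{n-1-j}l\frac{(n-j)!}{(l+1)!}\,|s|^{2j}\sigma_j(B_0B_0^*).\tag{8}$$

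We may take $B_0$ diagonal. By Cauchy–Binet, the left-hand side is the sum of the second moments of the minors of order $m=n-1-l$. Expand each minor in the entries of $sB_0$. The terms are orthogonal, and a Gaussian minor of order $m-j$ has second moment $(m-j)!$. A given set of $j$ diagonal entries occurs in $\binom{n-1-j}{m-j}\binom{n-j}{m-j}$ minors. This proves (8).

Insert (8) with $l=0$ in (7) with $\Phi=1$, and let $p_j$ be the contribution of the $j$th term. Then $\sum p_j=1$, and (8) gives

$$\mathbb E_\Pi\,\sigma_l\big((BB^*)^{-1}\big)=\sum_jp_j\binom{n-1-j}l\frac1{(l+1)!}\le\frac{n^l}{l!^2}.\tag{9}$$

Integration over $s$ also shows that $\|f(x)\|^2=|s|^2\|g(x)\|^2$ is distributed under $\Pi$ as the mixture, with weights $p_j$, of the gamma laws of shape $j+1$.

By Chebyshev's inequality, a gamma variable of shape at least $n/2$ is below $n/4$ with probability at most $8/n$. In particular $y_\infty\ge n/(4D)$ with probability at least $1/2$. Since $\|f(x)\|^2\le Dy$, Lemma 2 gives

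$$\frac1{8\Lambda}\le\Pi\Big(y<\frac n{4D}\Big)\le\Pi\Big(\|f(x)\|^2<\frac n4\Big)\le\sum_{j<n/2}p_j+\frac8n .$$

So $\sum_{j<n/2}p_j\ge1/(16\Lambda)$, and (9) with $l=1$ yields

$$\mathbb E_\Pi T\ge n/(128\Lambda).$$

We need two upper bounds. First, $\mu_l^l\le\sigma_l((BB^*)^{-1})$, so (9) and Jensen's inequality give $\mathbb E_\Pi\mu_l\le e^2n/l^2$.

Second, $T=\sum\|b_i\|^{-2}$, where $b_i$ is the projection of row $i$ of $B$ on the two-dimensional orthogonal complement of the other rows. Given $s$, $x$ and those rows, the law of $b_i$ under $\Pi$ is that of a shifted standard Gaussian $b\in\mathbb C^2$, weighted by $\|b\|^2$. We have $\mathbb E\|b\|^2\ge2$, and $\mathbb E\|b\|^{-2}\le1$ because a shift decreases the Gaussian measure of centered balls. Hence $\mathbb E_\Pi\|b_i\|^{-4}\le1/2$ and $\mathbb E_\Pi T^2\le n^2$.

For any integer $J\ge1$ and any $\delta>0$, these estimates give

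$$\frac n{128\Lambda}\le\mathbb E_\Pi T\le J\delta n+\frac{e^2n}J+n\,\Pi(\mu_1>\delta n)^{1/2}.$$

It remains to take $J$ large and then $\delta$ small. ∎

*Proof of Proposition 1.* Suppose that $n\ge128\Lambda$, and condition on $(s,x,M)$. Choose a unit vector $\omega$ such that $\|M^{-1}u\|\ge\|M^{-1}\|\,|\langle u,\omega\rangle|$ for all $u$. By Lemma 1(a),

$$\Gamma\ge\|M^{-1}\|\,\|Q_0+aQ\|,$$

where $Q_0$ is a fixed quadratic form, $Q$ is a Gaussian one, and $a^2=\sum|\omega_i|^2(d_i-1)/2\ge D/(4\Lambda)$.

By (3) and Chebyshev's inequality, $\|Q\|\ge\sqrt n/2$ with probability at least $1/2$. The forms $Q_0\pm aQ$ have the same law, and one of them has norm at least $a\|Q\|$. So $\|Q_0+aQ\|\ge a\sqrt n/2$ with probability at least $1/4$. With Lemma 3 and the bound $\Gamma\ge D/4$, we obtain

$$\Pi\big(\Gamma\ge c_1(D+n\sqrt D)\big)\ge3p$$

for suitable $c_1$ and $p$. When $n<128\Lambda$, this follows from $\Gamma\ge D/4$ alone.

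Take $C_1=3/p$. By Lemma 2, the fraction of the area occupied by the set in the statement has mean at least $2p$. As this fraction is at most $1$, it is at least $p$ with probability at least $p$. ∎

The second proposition is deterministic. Up to scalar factors, the ray $\arg s=\theta$ is the linear homotopy from $g$ to $e^{-i\theta}f$. Suppose that, for almost every $\theta$, each of the $\mathscr D$ paths over this ray is followed by an NCM sequence depending measurably on $\theta$. Let $\mathscr N(\theta)$ be the sum of their complexities. Averaging over rays is a familiar device for upper bounds in one variable; see [11].

**PROPOSITION 2.** *For each $p\in(0,1]$ there are $c_2,C_2>0$ with the following property. Let $\gamma_0,\lambda_0>0$ and suppose that $G=\{\Gamma\ge\gamma_0,\ \lambda\le\lambda_0\}$ has area at least $pA$. If $\gamma_0^2\ge C_2\max(1,R/A)$, then*

$$\int_0^{2\pi}\mathscr N(\theta)\,d\theta\ge c_2\,A\,\gamma_0/\lambda_0 .$$

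A lower bound for the length of the paths would not suffice, since a path may wind many times within one step. We shall find many discs that the paths must leave. This takes three lemmas. We denote the unit disc by $\mathbb D$ and give it the hyperbolic metric $|dw|/(1-|w|^2)$.

**LEMMA 4.** *Let $\psi\colon\mathbb D\to\mathbb P^n$ be holomorphic, with $\|\psi'(w)\|\le\ell/(1-|w|^2)$ for some $\ell\le1$. Put $\ell_0=\|\psi'(0)\|$. For $|w|,|w'|\le\ell_0/(128\ell)$,*

$$\tfrac12\ell_0|w-w'|\le d_R(\psi(w),\psi(w'))\le2\ell_0|w-w'| .$$

*Proof.* On $|w|\le1/2$, write $\psi=x+z(w)$, with $x=\psi(0)$ a unit vector and $z\in x^\perp$. There $\|z\|\le\tan(\ell\operatorname{artanh}\frac12)\le\ell$. Cauchy's estimate gives $\|z''\|\le32\ell$ on $|w|\le1/4$. On the disc in the statement we thus have $\|z'(w)-z'(0)\|\le\ell_0/4$ and $\|z\|\le0.01$. In this region $d_R$ lies between $0.99$ and $1$ times the distance in the chart. ∎

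**LEMMA 5.** *Let $0<r\le1/3200$ and $\pi Rr^2\le A$. There is a hyperbolic surface $\Omega$, obtained by removing finitely many points from $\mathscr C$, with these properties:*

(a) *$s$ has no zero, pole or ramification point in $\Omega$;*

(b) *the ratio $\varrho$ of the metric induced by $\zeta$ to the hyperbolic metric is at most $3200r$;*

(c) *the hyperbolic area satisfies $A/(3200r)^2\le|\Omega|\le3A/r^2$.*

*Proof.* Let $Z$ be the set of zeros, poles and ramification points of $s$. Then $4\le\#Z\le2\mathscr D+R$. Call a holomorphic map $\phi\colon\mathbb D\to\mathscr C\setminus Z$ a *disc of size $r$* if

$$\tfrac12r|w-w'|\le d_R(\zeta\phi(w),\zeta\phi(w'))\le2r|w-w'|\qquad(w,w'\in\mathbb D).$$

Such a disc is embedded and has area at least $\pi r^2/4$. Take a maximal family of disjoint discs of size $r$. It has at most $4A/(\pi r^2)$ members. Let $\Omega$ be the complement of $Z$ and of their centers.

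By Riemann–Hurwitz, $\mathscr C$ has Euler characteristic $2\mathscr D-R$. The hyperbolic metric has curvature $-4$, so Gauss–Bonnet gives

$$|\Omega|\le\frac\pi2\Big(2R+\frac{4A}{\pi r^2}\Big)\le\frac{3A}{r^2}.$$

For (b) we rescale at a maximum, as in Brody [5]. The function $\varrho$ tends to $0$ at the punctures, so it attains a maximum $\varrho^*$. Suppose that $\varrho^*>\ell=3200r$. Let $\varpi\colon\mathbb D\to\Omega$ be a universal covering that sends $0$ to a maximum point. By Lemma 4, applied to $\zeta\varpi(\ell w/\varrho^*)$, the map

$$\phi(w)=\varpi\big(\ell w/(128\varrho^*)\big)$$

is a disc of size $25r$ contained in $\Omega$.

The disc $\phi(w/25)$ has size $r$, so it meets a member $U$ of the family. Hence $\zeta(U)$ lies within $6r$ of $\zeta\phi(0)$. But the image under $\zeta\phi$ of the circle $|w|=1/2$ is at distance at least $25r/4$ from that point. Being connected, $U$ lies in $\phi(\{|w|<1/2\})\subset\Omega$. This is impossible, since the center of $U$ was removed.

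The lower bound in (c) follows from (b), because $A$ is the hyperbolic integral of $\varrho^2$. ∎

**LEMMA 6.** *The function $\chi=\min(1,\log^+(\gamma_0/\Gamma))$ extends to a Lipschitz function on $\mathscr C$, and its Dirichlet integral satisfies $\int_{\mathscr C}|\nabla\chi|^2\le2\pi R$.*

*Proof.* With $h=f+sg$, consider

$$\Theta=\tfrac12\,x\wedge Dh(x)^{-1}D^2h(x),$$

where $Dh(x)^{-1}$ is any right inverse. This is a bilinear map from $\mathbb C^{n+1}\times\mathbb C^{n+1}$ to $\bigwedge^2\mathbb C^{n+1}$. It does not depend on the right inverse, since $\ker Dh(x)=\mathbb Cx$. It is unchanged when $x$ or $h$ is rescaled.

Thus $\Theta$ is a meromorphic map from $\mathscr C$ to a fixed normed space, and $\|\Theta\|=\Gamma$. It has no zeros, by Lemma 1(a). By Cramer's rule in an affine chart, its polar divisor is bounded by the ramification divisor of $s$.

The logarithm of the norm of a nonvanishing holomorphic map is subharmonic and locally Lipschitz. So the Laplacian of $\log\Gamma$ is a positive measure $m$ minus $2\pi$ times the polar divisor. Its total mass is zero, whence $m(\mathscr C)\le2\pi R$. Since $\chi$ vanishes near the poles,

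$$\int|\nabla\chi|^2=-\int\nabla\chi\cdot\nabla\log\Gamma=\int\chi\,dm\le2\pi R .\qquad∎$$

*Proof of Proposition 2.* All constants in this proof depend only on $p$. Define $\kappa,\rho,b,r$ by

$$\kappa=\sqrt{p/6},\qquad \rho=\frac\kappa{128\cdot3200}=\tanh2b,\qquad r=\frac{40c_0}{\kappa\rho\gamma_0}.$$

By taking $C_2$ large we make $r$ and $r^2R/A$ as small as we wish. In particular Lemma 5 applies.

The set $\{\varrho<\kappa r\}$ has induced area at most $\kappa^2r^2|\Omega|\le pA/2$. So $G'=G\cap\{\varrho\ge\kappa r\}$ has hyperbolic area at least $p'|\Omega|$, where $p'=p/(6\cdot3200^2)$.

For $q\in\Omega$, let $\mathbb B(q,a)$ be the hyperbolic ball of radius $a$ in the universal cover, centered at a lift of $q$. Let $V_a$ be its area. If $m$ is a measure on $\Omega$ and $\tilde m$ is its lift, then

$$\int_\Omega\tilde m(\mathbb B(q,a))\,dq=V_a\,m(\Omega),\tag{10}$$

where $dq$ is hyperbolic area. This follows from Fubini's theorem, because the number of lifts of $q'$ in $\mathbb B(q,a)$ is symmetric in $q$ and $q'$.

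Apply (10) to the hyperbolic area of $G'$. For a proportion at least $p'/2$ of the points $q$, the lift of $G'$ fills a proportion at least $p'/2$ of $\mathbb B(q,b)$. Apply (10) also to the Dirichlet integral of $\chi$. By Lemmas 5 and 6, its mean value on the balls $\mathbb B(q,3b)$ is at most $2\pi V_{3b}(3200r)^2R/A$.

Let $\delta>0$ be a small constant. By Markov's inequality, if $C_2$ is large enough, a proportion at least $p'/4$ of the points $q$ satisfy both of the following:

* the lift of $G'$ fills a proportion at least $p'/2$ of $\mathbb B(q,b)$;
* the Dirichlet integral of $\chi$ on $\mathbb B(q,3b)$ is at most $\delta$.

Fix such a $q$. Normalize the covering $\varpi\colon\mathbb D\to\Omega$ so that $0\in\mathbb B(q,b)$ and $\varpi(0)\in G'$. Then

$$\mathbb B(q,b)\subset\{|w|<\rho\}\subset\mathbb B(q,3b).$$

The function $\chi\circ\varpi$ vanishes on a fixed proportion of the middle disc. By Poincaré's inequality, its squared $H^1$ norm on that disc is $O(\delta)$. By Fubini's theorem, the same bound holds on two circles $|w|=\rho_1$ and $|w|=\rho_2$, with $\rho/4<\rho_1<\rho/3$ and $2\rho/3<\rho_2<3\rho/4$. On a circle the $H^1$ norm controls the maximum. (This is the Courant–Lebesgue argument.) We fix $\delta$ so small that $\chi<1$ on both circles. Then $\Gamma>\gamma_0/3$ on them.

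Let $u$ be a branch of $\log(s\circ\varpi)$ on $\mathbb D$. Its derivative does not vanish, and

$$|u'(0)|=(\varrho/\lambda)(\varpi(0))\ge\kappa r/\lambda_0 .$$

By the Schwarz lemma for maps into a strip, the values of $\operatorname{Im}u$ on $|w|<\rho/4$ fill an interval $I$ of length

$$|I|\ge\rho|u'(0)|/4\ge10c_0/(\gamma_0\lambda_0).$$

For $\theta\in I$, start at a point of $|w|<\rho/4$ where $\operatorname{Im}u=\theta$, and solve $\dot w=1/u'(w)$. Along the solution $\operatorname{Im}u$ is constant and $\operatorname{Re}u$ grows at unit speed. The solution must therefore leave $|w|\le\rho_2$. Up to its first exit it meets the two circles, at points $w_1$ and $w_2$. It projects to an arc of a path over the ray $\arg s=\theta$, and Lemma 4 gives

$$d_R(\zeta\varpi(w_1),\zeta\varpi(w_2))\ge\kappa r\rho/6>6c_0/\gamma_0 .$$

If these two points belonged to one step, then (2) and Theorem 4 would place each of them within $3c_0/\gamma_0$ of the same $x_i$. This is impossible. So, for almost every $\theta\in I$, the arc contains a *node*, that is, a point of $\mathscr C$ corresponding to some $t_i$ with $0<i<k$.

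Define a measure $m$ on $\Omega$ by

$$m(E)=\int_0^{2\pi}\#\{\text{nodes in }E\text{ over the ray }\arg s=\theta\}\,d\theta .$$

Different values of $\theta\in I$ give disjoint arcs in $\mathbb D$, even when they agree modulo $2\pi$. Hence $\tilde m(\mathbb B(q,3b))\ge|I|$. By (10),

$$\int_0^{2\pi}\mathscr N(\theta)\,d\theta\ge m(\Omega)\ge\frac{p'|\Omega|}{4V_{3b}}\cdot\frac{10c_0}{\gamma_0\lambda_0}.$$

Finally $|\Omega|\ge A/(3200r)^2$, which is a constant multiple of $A\gamma_0^2$. ∎

*Proof of Theorem 1.* The term involving $d_R$ comes from (1), so it suffices to bound $\mathbb E\,k$ below by a multiple of the other two. Take $\gamma_0=c_1(D+n\sqrt D)$ and $\lambda_0=C_1\sqrt S$. By (5),

$$\gamma_0^2\ge c_1^2\,(n+D/n)\max(1,R/A).$$

If $c_1^2(n+D/n)<C_2$, then $n$ and $D$ are bounded in terms of $\Lambda$, and $k\ge1$ is enough.

Otherwise, Proposition 1 shows that Proposition 2 applies with probability at least $p$. Since $e^{-i\theta}f$ is Gaussian, $\mathbb E\,\mathscr N(\theta)=\mathscr D\,\mathbb E\,k$ for every $\theta$. Therefore

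$$2\pi\mathscr D\;\mathbb E\,k\ge p\,c_2\,\pi\mathscr DS\;\frac{c_1(D+n\sqrt D)}{C_1\sqrt S}.$$

As $S\ge n/D$, we have $\sqrt S\,(D+n\sqrt D)\ge\sqrt{nD}+n^{3/2}$, and the theorem follows. ∎

## 3. PROOFS OF THEOREMS 2 AND 3

In this section all the degrees equal $D$, both $f$ and $g$ are Gaussian, and $c,C$ denote universal constants. After two probabilistic lemmas we prove two propositions. One limits what a step can achieve, and the other provides an admissible step.

Put $H_t=dF_t/dt$. For fixed $t$, the systems $F_t$ and $H_t$ are independent and Gaussian. Given them, $\zeta_t$ is a uniformly chosen zero of $F_t$. This stationarity is the basis of [2].

Expand at $x=\zeta_t$. By (4), the matrix $M=F_t^{[1]}$ has density $|\det M|^2/n!$ with respect to the Gaussian law. Equivalently, $MM^*$ is a complex Wishart matrix with $n+1$ degrees of freedom. The $F_t^{[l]}$, $l\ge2$, and the $H_t^{[l]}$, $l\ge0$, are Gaussian and independent of each other and of $M$. We set

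$$X_t=\|M^{-1}H_t(x)\|=\sqrt D\,\|\dot\zeta_t\|,\qquad Y_t=\|M^{-1}\|,\qquad W_t=\sum_l\frac{\|F_t^{[l]}\|+\|H_t^{[l]}\|}{\sqrt{l!}} .$$

**LEMMA 7.** *The $L^3$ norms of $X_t$, $Y_t$ and $W_t$ are at most $C\sqrt n$. The probability that $\min(X_t,Y_t)\le\delta\sqrt n$ tends to $0$ with $\delta$, uniformly in $n$, $D$ and $t$.*

*Proof.* For a fixed unit vector $\omega$, the factorization in (6) shows that $\|M^{-1}\omega\|^{-2}$ has the gamma law of shape $2$. So $\mathbb E\|M^{-1}\omega\|^3=\sqrt\pi$. This bounds $X_t$, and it bounds $Y_t$ through the Frobenius norm.

Let $P\colon\mathbb C^n\to\mathbb C^n$ be Gaussian of degree $l$. For unit vectors $z,\omega$, the variable $\langle P(z),\omega\rangle$ is standard normal. Also $P$ is $l\|P\|$-Lipschitz on the unit ball. A union bound over nets of mesh $1/(4l+4)$ shows that $\|P\|$ has $L^3$ norm at most $C\sqrt{n\log(l+2)}$. Summing over $l$ bounds $W_t$.

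The eigenvalues of $MM^*$ have density proportional to $\prod\mu_ie^{-\mu_i}\prod_{i<j}(\mu_i-\mu_j)^2$. Translating them all by $a$, as in Edelman [8], gives

$$\Pr(Y_t^{-2}\ge a)=e^{-na}\,\mathbb E\det\big(I+a(MM^*)^{-1}\big)=e^{-na}\sum_l\binom nl\frac{a^l}{l!}\le e^{-na+2\sqrt{na}} .$$

The second equality follows from Cauchy–Binet. Taking $a=1/(\delta^2n)$ settles the case of $Y_t$. Finally $X_t\ge Y_t|\xi|$, where $\xi$ is the coordinate of $H_t(x)$ along a suitable singular vector of $M$, and $\xi$ is standard normal. ∎

Let $P$ run over the systems $F_t$, $t\in\mathbb R$. Define three functions of $x\in\mathbb P^n$ by

$$a_0=\max_P\|P(x)\|,\qquad a_1=\max_P\|P^{[1]}\|,\qquad a_2=\min_P\min_{\|\omega\|=1}\|\langle P^{[2]},\omega\rangle\| .$$

**LEMMA 8.** *With probability at least $1-Ce^{-cn}$, the following hold at every point $\zeta_t$, $0\le t\le\pi/2$:*

$$0.9\sqrt n\le a_0\le1.1\sqrt n,\qquad a_1\le2.5\sqrt n,\qquad a_2\ge0.6\sqrt n .\tag{11}$$

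*Proof.* Call $t$ *good* if all these inequalities hold at $\zeta_t$ with a margin of $0.05\sqrt n$. We first show that a fixed $t$ is good with probability at least $1-Ce^{-cn}$.

The number $a_0=\|H_t(\zeta_t)\|$ is the norm of a standard Gaussian vector of $\mathbb C^n$, so it concentrates at $\sqrt n$.

Next, $a_1\le\|(M\,|\,H_t^{[1]})\|$, which is distributed as the norm of an $n\times(2n+1)$ Gaussian matrix. That norm is $(1+\sqrt2+o(1))\sqrt n$ in probability [9]. Since $1+\sqrt2<2.45$, Gaussian concentration gives the required bound.

Lastly, the coefficients $c_a$ of $F_t^{[2]}$ and $H_t^{[2]}$ form a Gaussian matrix of size $2n\times n(n+1)/2$. By the usual net argument, its least singular value is at least $n/\sqrt2-C\sqrt n$ with probability at least $1-2e^{-n}$. Each $\langle P^{[2]},\omega\rangle$ is a unit combination of its rows. So (3) gives $a_2\ge\sqrt{n/2}-C$.

We now let $t$ vary. Rotate $x$ at unit speed towards a unit vector $v\in x^\perp$, carrying $x^\perp$ along. The derivative of $P(x+z)$ is $DP(x+z)(v-\langle z,v\rangle x)$. Hence that of $P^{[l]}(z)$ is

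$$\sqrt{\frac{D-l}{l+1}}\;\partial_vP^{[l+1]}(z)-\sqrt{l(D-l+1)}\;\langle z,v\rangle P^{[l-1]}(z).$$

It follows that $|\frac d{dt}a_j(\zeta_t)|\le CX_tW_t$ almost everywhere, for $j=0,1,2$.

Suppose that $0$ is good and that (11) fails somewhere. Then some $a_j$ varies by at least $0.05\sqrt n$ over times that are not good. By the inequalities of Markov and Hölder and by Lemma 7, this has probability at most

$$\frac C{\sqrt n}\int_0^{\pi/2}\mathbb E\big[X_tW_t\mathbf 1_{t\text{ not good}}\big]\,dt\le C\sqrt n\,e^{-cn/3}.\qquad∎$$

**PROPOSITION 3.** *Suppose that (11) holds along the path. Let $t,t'\in[0,\pi/2]$ satisfy $\alpha(F_{t'},\zeta_t)\le\alpha_0$. Then the associated zero is $\zeta_{t'}$, and*

$$\Big|\int_t^{t'}X_u\big(\sqrt D+\sqrt n\,Y_u\big)\,du\Big|\le1 .$$

*Proof.* We may assume that $\vartheta=t'-t\ne0$. Put $x=\zeta_t$ and $h=F_{t'}$. Let $L,\beta,\gamma$ refer to $(h,x)$, and put $Y=\|(h^{[1]})^{-1}\|$. Since $h(x)=H_t(x)\sin\vartheta$, Lemma 1(a) and (11) give

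$$\beta\ge0.36\,|\sin\vartheta|/\sqrt D,\qquad \gamma\ge0.3\sqrt{nD}\,Y,\qquad \gamma\ge D/3 .\tag{12}$$

Hence $|\sin\vartheta|\sqrt n\,Y\le\alpha_0/0.108<0.068$. By (11), $\sqrt n\,Y\ge0.4$, so $|\sin\vartheta|\le0.17$. Therefore

$$|\vartheta|\sqrt n\,Y\le0.07 .$$

For $0\le\sigma\le1$, put $h_\sigma=h+(1-\sigma)(F_t-h)$. Then $h_\sigma=m_\sigma F_{u(\sigma)}$, where $0<m_\sigma\le1$ and $u(\sigma)$ runs monotonically from $t$ to $t'$. Represent $\zeta_{u(\sigma)}$ by $x+z(\sigma)$, with $z\in x^\perp$, for as long as $\|z\|\le4\beta$. Note that $4\beta\le\min(1/(10\gamma),\,0.09/D)$.

We have $F_t-h=2\sin(\vartheta/2)P$ for one of the systems $P$ above. Split a vector of $x^\perp$ into its components along $x+z$ and orthogonal to it. Euler's identity and (11), applied at the point $x+z$ of the path, give

$$\|DP(x+z)|_{x^\perp}\|\le\|x+z\|^{D-1}\big(\sqrt D\,a_1+D\|z\|a_0\big)\le3\sqrt{nD}.$$

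So the map $E(z)=L^{-1}(F_t-h)(x+z)$ satisfies $\|DE\|\le3|\vartheta|\sqrt n\,Y<1/4$ at $z(\sigma)$. With Lemma 1(b),

$$\|L^{-1}Dh_\sigma(x+z)|_{x^\perp}-I\|\le1/2 .\tag{13}$$

Differentiating $h_\sigma(x+z(\sigma))=0$ gives $\|z'\|\le2\|E(z)\|$, and hence $\|\frac d{d\sigma}E(z)\|\le\frac12\|E(z)\|$. Since $\|E(0)\|=\beta$, Gronwall's inequality yields $\|z'\|\le2\sqrt e\,\beta<4\beta$. The representation therefore persists up to $\sigma=1$. By Lemma 1(b), $\zeta_{t'}$ is the associated zero.

The arc has length at most $4\beta$. By (13), the least singular value of $Dh_\sigma(x+z)$ is at least $\sqrt D/(2Y)$. Normalizing $h_\sigma$ and $x+z$, we get $Y_{u(\sigma)}\le2\|x+z\|^{D-1}Y\le3Y$. By (12), the integral is at most

$$4\beta\big(D+3\sqrt{nD}\,Y\big)\le52\,\beta\gamma<1 .\qquad∎$$

**PROPOSITION 4.** *Put $Z_t=(1+X_t)(\sqrt D+Y_tW_t)$. If $t,t'\in[0,\pi/2]$ and $0\le t'-t\le\alpha_0/(8Z_t)$, then $\alpha(F_{t'},\zeta_t)\le\alpha_0$, with associated zero $\zeta_{t'}$.*

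*Proof.* The system $F_{t'}$ is proportional to $h=F_t+\eta H_t$, where $\eta=\tan(t'-t)\le\alpha_0/(4Z_t)$. At $x=\zeta_t$ we have $\eta\|M^{-1}H_t^{[1]}\|\le1/2$. Hence

$$\|(h^{[1]})^{-1}\|\le2Y_t,\qquad \beta(h,x)\le2\eta X_t/\sqrt D\le1/D .$$

The part of degree $j\ge2$ of $h((1+a)x+z)$, as a polynomial in $(a,z)\in\mathbb C\times x^\perp$, is

$$\sum_{l\le j}\binom{D-l}{j-l}a^{j-l}\binom Dl^{1/2}h^{[l]}(z).$$

Apply $L^{-1}$ and let $|a|,\|z\|\le1$. The terms $l=0$ and $l=1$ each have norm at most $D^{j-1}$. The others add up to at most $2D^{j-3/2}Y_tW_t$. By Banach's theorem, a symmetric multilinear map on a Hermitian space has the same norm as its polynomial. Thus $\gamma(h,x)\le2D+2\sqrt D\,Y_tW_t$, and $\alpha(h,x)\le4\eta Z_t\le\alpha_0$.

By Lemma 1(b) and the implicit function theorem, the associated zero depends continuously on $t'$ in the stated range. It equals $\zeta_t$ at $t'=t$, so it is $\zeta_{t'}$ throughout. ∎

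*Proofs of Theorems 2 and 3.* Suppose that (11) holds along the path, and take any sequence as in Theorem 2. By Proposition 3 and induction, $x_i=\zeta_{t_i}$ for all $i$. The intervals between consecutive $t_i$ cover $[0,\pi/2]$, so

$$k\ge\int_0^{\pi/2}X_t\big(\sqrt D+\sqrt n\,Y_t\big)\,dt .$$

Choose $\delta\le1$ so that the probability in Lemma 7 is at most $\varepsilon/4$. By Markov's inequality, with probability at least $1-\varepsilon/2$ we have $X_t,Y_t\ge\delta\sqrt n$ on at least half of $[0,\pi/2]$. The integral is then at least $\frac\pi4\delta^2(\sqrt{nD}+n^{3/2})$. With Lemma 8, this proves Theorem 2 for $n\ge n_0(\varepsilon)$.

For $n<n_0(\varepsilon)$ we need only $k\ge c_\varepsilon\sqrt D$, and we may assume $\varepsilon<1$. The point $\zeta_0$ is independent of $f$. So the expected number of zeros of $f$ within distance $\sqrt{\varepsilon/D}$ of it is $D^n\sin^{2n}\sqrt{\varepsilon/D}\le\varepsilon$. When there is no such zero, (1) gives $k\ge c\sqrt{\varepsilon D}$. This completes the proof of Theorem 2.

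For Theorem 3, start from $[0,\pi/2]$ and bisect an interval $[t,t']$ whenever $t'-t>\alpha_0/(8Z_t)$. There are $2^j$ possible intervals of generation $j$. Their endpoints are deterministic, and the law of $Z_t$ does not depend on $t$. The expected number of bisections is therefore at most

$$\sum_{j\ge0}2^j\Pr\big(Z_0>2^j\alpha_0/(4\pi)\big)\le C\,\mathbb EZ_0\le C\sqrt n\,(\sqrt D+n),$$

by Hölder's inequality and Lemma 7. In particular the process stops almost surely. By Proposition 4, the resulting subdivision defines an NCM sequence that follows the path. Its complexity is one more than the number of bisections, which proves Theorem 3. ∎
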